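\documentclass[10pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf\Large Total Dual Integrality for Lifted Multicuts of Paths via Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the polytope of the multicuts of a complete graph that are lifted from a path with at least two edges.
Lange and Andres described this polytope by a system of inequalities and proved that the system is totally dual integral (TDI).
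We give a simpler proof of their theorem.
One explicit formula rounds any optimal dual solution to an integral optimal one.
The proof needs no auxiliary linear program, no elimination of variables and no total unimodularity.
The complete description of the polytope then follows from the theorem of Edmonds and Giles and a direct identification of the integral points.
\end{abstract}


\section{Introduction}

We consider the decompositions of a path into subpaths, called components.
A decomposition is encoded by recording, for each pair of nodes, whether the two nodes are separated.
Two nodes stay together precisely if no edge between them is cut, which leads to the following definition.

\begin{defn}
\label{def:polytope}
Let $P$ be the path with nodes $0,\dotsc,n$, in this order, and let $m=\binom{n+1}{2}$.
Let $X_P$ be the set of all $x=(x_{uv})_{0\le u<v\le n}\in\{0,1\}^m$ such that
\begin{align}
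1-x_{uv}=\prod_{k=u}^{v-1}(1-x_{k,k+1})\qquad\forall\,0\le u<v\le n.
\label{eq:product}
\end{align}
Its convex hull $\Xi_P=\conv X_P$ is the \emph{lifted multicut polytope} w.r.t.\ $P$.
\end{defn}

The main result of \citet[Theorem~1 and Corollary~1]{Lange2017} is that, for $n\ge2$, the system \eqref{eq:box}--\eqref{eq:square} below is totally dual integral and describes $\Xi_P$.
They observe that its matrix is not totally unimodular in general.
Their proof therefore transforms the dual program until a totally unimodular matrix appears.
We show that no transformation is needed, because a solution of the original dual can be rounded as it stands.

\subsection{Contribution}

In Section~\ref{sec:representations}, we state the system and read off its dual, which has one variable $y_{ij}$ for each interval $\{i,\dotsc,j\}$ of nodes other than $\{0\}$ and $\{n\}$.

In Section~\ref{sec:polyhedral}, we reprove the theorem of Lange and Andres for the same system and all $n\ge2$.
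The proof consists in replacing an optimal dual solution $y$ by
\[
z_{ij}=y_{ij}+f_{i-1}-f_j,\qquad\text{where $f_j$ is the fractional part of $y_{0j}$ and $f_{-1}=f_0=0$,}
\]
and checking that $z$ is integral, feasible and no worse than $y$.
The only result it quotes is linear programming duality.
We also derive the complete description of $\Xi_P$.
For this step we use the theorem of \citet{Edmonds1977}, as Lange and Andres do, but none of their lemmas.

\subsection{Notation}

From now on, $n\ge2$ is fixed.
The nodes $1,\dotsc,n-1$ are called \emph{inner} nodes.
For $0\le i\le j\le n$, we write $[i,j]$ for the \emph{interval} $\{i,\dotsc,j\}$.
By $\I$ we denote the set of intervals that contain an inner node, i.e.\ all intervals except $[0,0]$ and $[n,n]$.


\section{Related Work}

\subsection{Lifted Multicut Polytopes}

Lifted multicut polytopes of general graphs were studied by \citet{Hornakova2017}.
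The TDI description for paths is due to \citet{Lange2017}, whose proof has four steps.
They enlarge the system by $3n$ variables and as many equations.
They write the dual of the enlarged system as six families of equations.
They solve a recurrence in order to eliminate the multipliers of all inequalities.
Finally, they apply to the remaining program the total unimodularity of consecutive-ones matrices and the integrality of totally unimodular programs.
We keep their idea of writing all inequalities in one form by means of boundary values, and our dual equation \eqref{eq:dual-eq} is the recurrence that occurs in their proof.
The enlarged system, the elimination and the two theorems on total unimodularity are not needed here.

The theorem appears again in \citet{Lange2021} and in \citet[Theorem~8 of the arXiv version]{Andres2023}, and \citet{Andres2026} transfer it to multi-separator polytopes of paths.
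Our comparison refers to the text of the 2017 proof; we know of no proof by another method.

\subsection{Sequential Set Partitioning}

Optimal partitions of an ordered set into intervals can be found by dynamic programming \citep{Kernighan1971}, or by a linear program with one variable per interval \citep{Joseph1997}.
\citet{Lange2017} relate the latter to $\Xi_P$ by duality.
This relation motivates our indexing of the inequalities by intervals, but our proofs do not depend on it.

\subsection{Rounding}

Rounding node potentials or partial sums, rather than their differences, is a classical device for network and scheduling problems; see, for instance, \citet{Bartholdi1980} and \citet{Bartholdi1981}.
We claim no novelty for the device itself.
Our observation is that it applies directly to the dual of \eqref{eq:box}--\eqref{eq:square}, with the entries $y_{0j}$ in the role of the potentials.


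\section{Primal and Dual Representations}
\label{sec:representations}

\subsection{Inequalities}

Let $\Theta_P$ be the set of all $x\in\R^m$ that satisfy the system of \citet{Lange2017}:
\begin{align}
x_{0n}&\le1, \label{eq:box}\\
x_{in}&\le x_{i-1,n} &&\forall\,0<i<n, \label{eq:right}\\
x_{0j}&\le x_{0,j+1} &&\forall\,0<j<n, \label{eq:left}\\
x_{i-1,i+1}&\le x_{i-1,i}+x_{i,i+1} &&\forall\,0<i<n, \label{eq:triangle}\\
x_{i-1,j+1}+x_{ij}&\le x_{i-1,j}+x_{i,j+1} &&\forall\,0<i<j<n. \label{eq:square}
\end{align}
Read $x_{ii}$ as the constant $0$, and read $x_{ij}$ as the constant $1$ if $i=-1$ or $j=n+1$.
Then the system is, row by row,
\begin{align}
x_{ij}-x_{i-1,j}-x_{i,j+1}+x_{i-1,j+1}\le0\qquad\forall\,[i,j]\in\I.
\label{eq:uniform}
\end{align}
Indeed, the five families \eqref{eq:box}--\eqref{eq:square} belong to the intervals $[0,n]$, $[i,n]$, $[0,j]$, $[i,i]$ and $[i,j]$, respectively.

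\subsection{Dual Program}

It is convenient to pad the dual variables with zeros so that they fill a triangular array
\[
y=(y_{ij}),\qquad 0\le i\le n,\quad i-1\le j\le n.
\]

\begin{lem}
\label{lem:dual}
For $c\in\R^m$, the dual of maximizing $c^\top x$ subject to \eqref{eq:box}--\eqref{eq:square} is
\begin{align}
\min\quad&y_{0n}\nonumber\\
\textnormal{s.t.}\quad
&y_{uv}-y_{u+1,v}-y_{u,v-1}+y_{u+1,v-1}=c_{uv} &&\forall\,0\le u<v\le n,\label{eq:dual-eq}\\
&y\ge0,\qquad y_{00}=y_{nn}=0,\qquad y_{i,i-1}=0 &&\forall\,0\le i\le n.\label{eq:dual-sign}
\end{align}
\end{lem}

\begin{proof}
Let $y_{ij}$ be the multiplier of row $[i,j]\in\I$.
The other entries of the array are those set to zero in \eqref{eq:dual-sign}.
By \eqref{eq:uniform}, the variable $x_{uv}$ has coefficient $1$ in rows $[u,v]$ and $[u+1,v-1]$ and coefficient $-1$ in rows $[u+1,v]$ and $[u,v-1]$, as far as these rows exist, and it occurs nowhere else.
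The only row with a non-zero constant term is \eqref{eq:box}.
\end{proof}


\section{Polyhedral Geometry}
\label{sec:polyhedral}

This section contains the TDI theorem and the complete description of $\Xi_P$.
Lemma~\ref{lem:integer-points} and Theorem~\ref{thm:tdi} are proved in Appendix~\ref{sec:proofs}, independently of each other.
We begin with the integral points of $\Theta_P$, which matter only for Corollary~\ref{cor:description}.

\begin{lem}
\label{lem:integer-points}
For $n\ge2$, we have $\Theta_P\cap\Z^m=X_P$.
\end{lem}

\begin{defn}
A rational system $Ax\le b$ is called \emph{totally dual integral} (TDI) if the program $\min\{b^\top y\mid A^\top y=c,\ y\ge0\}$ has an integral optimal solution whenever $c$ is integral and $\max\{c^\top x\mid Ax\le b\}$ is feasible and bounded.
\end{defn}

\begin{fact}[\citealp{Edmonds1977}; see also {\citealp[Section~22.1]{Schrijver1986}}]
\label{fact:edmonds-giles}
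The solution set of a TDI system with an integral right-hand side is the convex hull of its integral points.
\end{fact}

\begin{thm}[\citealp{Lange2017}]
\label{thm:tdi}
For every $n\ge2$, the inequalities \eqref{eq:box}--\eqref{eq:square} form a TDI system.
\end{thm}

\begin{cor}[\citealp{Lange2017}]
\label{cor:description}
For every $n\ge2$, we have $\Xi_P=\Theta_P$.
\end{cor}

\begin{proof}
Theorem~\ref{thm:tdi} and Fact~\ref{fact:edmonds-giles} give $\Theta_P=\conv(\Theta_P\cap\Z^m)$, which is $\conv X_P$ by Lemma~\ref{lem:integer-points}.
\end{proof}

\begin{rem}
\label{rem:rhs}
Write \eqref{eq:box}--\eqref{eq:square} as $Ax\le b$.
For integral $c$, the proof of Theorem~\ref{thm:tdi} turns any feasible dual solution $y$ into an integral feasible one that vanishes wherever $y$ does.
By complementary slackness, this preserves optimality whatever the right-hand side is.
Hence, $Ax\le b'$ is TDI for every rational vector $b'$.
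\end{rem}


\section{Conclusion}

We have reproved that the system of Lange and Andres is a TDI description of the lifted multicut polytope for paths with at least two edges.
The reason for total dual integrality can be seen in the dual itself.
Its equations are invariant under adding $f_{i-1}-f_j$ to $y_{ij}$, and one such shift makes all entries integral while moving each by less than one.


\appendix

\section{Proofs for Section~\ref{sec:polyhedral}}
\label{sec:proofs}

\paragraph{Proof of Lemma~\ref{lem:integer-points}.}
The slack of row $[i,j]\in\I$ of \eqref{eq:uniform} is
\[
s_{ij}=(1-x_{ij})-(1-x_{i-1,j})-(1-x_{i,j+1})+(1-x_{i-1,j+1}).
\]
If $x\in X_P$, then the product formula \eqref{eq:product} holds also for the constant entries of $x$.
It gives $s_{ij}=x_{i-1,i}\,(1-x_{ij})\,x_{j,j+1}\ge0$, so $x\in\Theta_P$.

Conversely, let $x\in\Theta_P\cap\Z^m$, so that all slacks are non-negative integers.
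For $[u,v]\in\I$, every interval that contains $[u,v]$ is in $\I$, and the sum of their slacks telescopes:
\begin{align}
\sum_{i=0}^{u}\sum_{j=v}^{n}s_{ij}=\sum_{i=0}^{u}(x_{i-1,v}-x_{iv})=1-x_{uv}.
\label{eq:telescope}
\end{align}
For $u=v$, this says that the slacks of the intervals through any inner node sum to $1$.
Each interval in $\I$ contains an inner node, and any two that intersect share one.
Thus, the intervals with non-zero slack have slack $1$ and are pairwise disjoint.
Together with the uncovered nodes as singletons, they form a decomposition of $P$.
By \eqref{eq:telescope} for $u<v$, we have $x_{uv}=0$ if $u$ and $v$ lie in one of its components, and $x_{uv}=1$ otherwise.
Hence, $x\in X_P$.
\qed

\paragraph{Proof of Theorem~\ref{thm:tdi}.}
Let $c\in\Z^m$ be such that the primal program is feasible and bounded.
By linear programming duality, the program in Lemma~\ref{lem:dual} has an optimal solution $y$.
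For $-1\le j\le n$, let $f_j=y_{0j}-\lfloor y_{0j}\rfloor\in[0,1)$; in particular, $f_{-1}=0$.
Define an array of the same shape as $y$ by
\[
z_{ij}=y_{ij}+f_{i-1}-f_j.
\]

The array $z$ satisfies \eqref{eq:dual-eq}, since the added terms $f_{u-1}$, $f_u$, $f_{v-1}$ and $f_v$ each occur once with either sign.

It is integral, by induction on $i+j$.
Indeed, $z_{0j}=\lfloor y_{0j}\rfloor$ and $z_{i,i-1}=0$, and for $1\le i\le j\le n$, equation \eqref{eq:dual-eq} with $(u,v)=(i-1,j)$ reads
\[
z_{ij}=z_{i-1,j}+z_{i,j-1}-z_{i-1,j-1}-c_{i-1,j}.
\]

It satisfies \eqref{eq:dual-sign}: the integer $z_{ij}$ differs from $y_{ij}\ge0$ by less than $1$, so it is non-negative, and it is zero if $y_{ij}$ is.

Finally, $z_{0n}=\lfloor y_{0n}\rfloor\le y_{0n}$.
Hence, $z$ is an integral optimal dual solution.
\qed

\end{document}
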